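# A Dichotomy for Split Fixed Point Operators and an Exact Strong Convergence Test for Proximal Mappings of Moderate Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The basic algorithm for the two-operator split common fixed point problem converges only weakly in general, and an anchor is usually added to obtain strong convergence. This paper asks which property of the firmly nonexpansive mapping $T$ makes the anchor necessary. For nonconstant $I-T$, we first determine all pointwise limits, on an infinite-dimensional Hilbert space, of products of the operators $x\mapsto x-\gamma A^*(I-T)(Ax+b)$ with $\gamma>0$ and $\gamma\|A\|^2\le1$. Either every nonexpansive mapping is such a limit, or every asymptotically regular limit with a fixed point has strongly convergent iterates. We then consider a proximal mapping $I-\nabla\varphi$ that fixes $0$, acts pointwise on $L^2(0,\infty)$, and has a potential $\varphi$ of moderate ($\Delta_2$) growth with $\varphi(0)=0$. The other operator is a projection onto a closed subspace. Let $\lambda(k)$ be the least positive integer $l$ such that $\varphi(-h)\le2^l\varphi(h)+2^{-k}\|h\|^2$ for all $h$. The algorithm without an anchor converges strongly for all subspaces and all bounded $A$ if and only if $\sum_k\lambda(k)^{-2}=\infty$.

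## 1. Introduction

All Hilbert spaces below are real. We write $I$ for the identity, $P_C$ for the metric projection onto $C$, $\mathrm{Fix}(T)$ for the fixed point set of $T$, and $\{e_j\}$ for the standard basis of $\ell_2$. Given a bounded linear operator $A:\mathscr H_1\to\mathscr H_2$, a step size $\gamma>0$ is *admissible* if $\gamma\|A\|^2\le1$.

Let $S$ and $T$ be firmly nonexpansive on $\mathscr H_1$ and $\mathscr H_2$. The two-operator split common fixed point problem [1, 2] asks for a point of

$$\Omega=\{x\in\mathrm{Fix}(S):Ax\in\mathrm{Fix}(T)\}.\tag{1}$$

Its basic algorithm is

$$x_{n+1}=S\bigl(x_n-\gamma A^*(I-T)Ax_n\bigr).\tag{2}$$

For projections, (2) is Byrne's CQ algorithm [3]. Its convergence is only weak in general, by Hundal's example [4]. Baillon [5] and Güler [6] had found the same behavior for gradient flows and the proximal point algorithm.

Many modifications of (2) have therefore been proposed. Hong and Huang [7] considered

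$$x_{n+1}=a_nu+(1-a_n)\bigl[b_nx_n+(1-b_n)S(x_n-\gamma A^*(I-T)Ax_n)\bigr],\tag{3}$$

where $a_n,b_n\in(0,1]$ and $0<\gamma<1/\|A\|^2$. They proved that $x_n\to P_\Omega u$ if $\Omega\ne\varnothing$, $a_n\to0$, $\sum a_n=\infty$, and $\liminf b_n(1-b_n)>0$. They preferred firmly nonexpansive mappings to directed ones because the hypothesis can be checked before the problem is solved. In the same spirit, we ask whether one can tell from the mappings alone, without knowing $A$, that the anchor $u$ is needed.

Symmetry is a classical reason for strong convergence. Bruck [8] treated even convex functions, and Baillon, Bruck, and Reich [9] treated odd averaged mappings. Brézis and Browder [10] and Okochi [11] allowed a bounded amount of asymmetry. These conditions are sufficient only. We determine how much asymmetry can be allowed, and the amount turns out to be unbounded.

For a firmly nonexpansive $T$ with $T0=0$, define its *potential* by

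$$\varphi_T(h)=\int_0^1\langle(I-T)(th),h\rangle\,dt.\tag{4}$$

We say that $T$ has *moderate growth* if, for some $p\ge1$,

$$\varphi_T(th)\le t^p\varphi_T(h)\quad\text{for all }h\text{ and all }t\ge1.\tag{5}$$

For $k\ge1$, let $\lambda_T(k)$ be the least positive integer $l$ such that

$$\varphi_T(-h)\le2^l\varphi_T(h)+2^{-k}\|h\|^2\quad\text{for all }h.\tag{6}$$

If there is none, put $\lambda_T(k)=\infty$, with $1/\infty=0$. The sequence $\lambda_T$ is nondecreasing. If $T_0$ is firmly nonexpansive on $\mathscr H_0$ and fixes $0$, then $\widehat T_0$ denotes its pointwise action on $L^2((0,\infty);\mathscr H_0)$. This models one constraint imposed on every measurement. Our main result is the following.

*Let $T_0$ be a proximal mapping of moderate growth with $T_00=0$, and let $T=\widehat T_0$. Algorithm (2) converges strongly for every $\mathscr H_1$, every projection $S$ onto a closed subspace, every bounded $A$, every admissible $\gamma$, and every $x_1$ if and only if*

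$$\sum_{k=1}^\infty\frac1{\lambda_{T_0}(k)^2}=\infty.\tag{7}$$

*If (7) holds, the limit is $P_\Omega x_1$. Otherwise, norm convergence fails for $S=I$, a Hilbert–Schmidt operator $A$, and $\Omega=\{0\}$.*

Thus, under (7), algorithm (2) started at $u$ reaches the same point as (3). The proof of strong convergence does not use moderate growth, and the counterexample does not use proximality (Theorems 8 and 9).

Before fixing $A$, we study which properties of $T$ survive when $A$ varies. A *split operator* of $T$ is a Landweber-type operator [12] of the form

$$Ux=x-\gamma A^*(I-T)(Ax+b),\tag{8}$$

where $b\in\mathscr H_2$ and $\gamma$ is admissible. Define the *defect* of a mapping $G$ by

$$D_G(x,y)=\|x-y\|^2-\|Gx-Gy\|^2.\tag{9}$$

Suppose that $\mathscr H_1$ is infinite-dimensional and $I-T$ is not constant. Theorem 5 shows that $G$ is a pointwise limit of products of split operators exactly when $D_G$ satisfies all homogeneous linear inequalities satisfied by $D_T$. Theorem 6 deduces a dichotomy between universality and strong convergence.

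Operators of the form (8) also serve as layers of nonexpansive neural networks [13]. Goujon [14] and Murari, Furuya, and Schönlieb [15] recently proved that networks with ReLU and related activations approximate all nonexpansive mappings between Euclidean spaces. These results are the closest predecessors of the universal case of Theorem 6. Theorem 5 treats a general $T$ and also identifies the closure when universality fails. Section 4 illustrates the results.

## 2. Preliminaries

We recall that a mapping $T$ on a Hilbert space is

(i) *nonexpansive* if $D_T\ge0$;

(ii) *firmly nonexpansive* if $\|Tx-Ty\|^2\le\langle Tx-Ty,x-y\rangle$ for all $x,y$;

(iii) *proximal* if $T=(I+\partial\psi)^{-1}$ for a proper lower semicontinuous convex function $\psi$;

(iv) *asymptotically regular* if $T^{n+1}x-T^nx\to0$ for all $x$.

The following facts can be found in [16]. If $T$ is firmly nonexpansive, so is $I-T$. Proximal mappings are firmly nonexpansive, and on $\mathbb R$ the converse holds. A mapping $T$ is proximal exactly when $I-T$ is the nonexpansive gradient of a convex function. If $T$ is proximal and $T0=0$, we normalize $\psi(0)=0$. Then $\varphi_T$ is the Moreau envelope of $\psi$, so it is convex and

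$$\nabla\varphi_T=I-T,\qquad0\le\varphi_T\le\psi.\tag{10}$$

For $T=\widehat T_0$ we have $\varphi_T(y)=\int_0^\infty\varphi_{T_0}(y(\omega))\,d\omega$. Hence $\lambda_T=\lambda_{T_0}$, and $T$ inherits proximality and moderate growth from $T_0$.

For a firmly nonexpansive $T$, write $E=I-T$ and $\rho(x,y)=\langle Ex-Ey,x-y\rangle$. Since $D_T(x,y)=2\rho(x,y)-\|Ex-Ey\|^2$,

$$0\le\rho\le D_T\le2\rho.\tag{11}$$

For $U$ as in (8), with $y=Ax+b$ and $y'=Ax'+b$, expansion gives

$$D_U(x,x')=\gamma D_T(y,y')+\gamma\|(I-\gamma AA^*)^{1/2}(Ey-Ey')\|^2.\tag{12}$$

For any mappings $V$ and $G$,

$$D_{VG}(x,y)=D_G(x,y)+D_V(Gx,Gy).\tag{13}$$

**Lemma 1** (see [12, 16]). *Let $S,T$ be firmly nonexpansive, let $\gamma$ be admissible, and let $\Omega\ne\varnothing$. Then $U=I-\gamma A^*(I-T)A$ is firmly nonexpansive, $SU$ is asymptotically regular, and $\mathrm{Fix}(SU)=\Omega$. The sequence (2) converges weakly to a point of $\Omega$. If $\Omega$ is affine, this point is $P_\Omega x_1$.*

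We say that $G$ satisfies the *three-point inequality* if there is $K>0$ such that

$$D_G(x,z)\le K\bigl(D_G(x,y)+D_G(y,z)\bigr)\quad\text{for all }x,y,z.\tag{14}$$

Its restriction to $y=0=G0$ is a form of the condition in [10]. The next lemma is the classical argument of [9, 10].

**Lemma 2.** *Let $G$ be nonexpansive and asymptotically regular, with a fixed point $q$. If $G$ satisfies (14), then every orbit of $G$ converges strongly.*

*Proof.* Let $x_{n+1}=Gx_n$ and $R=\lim\|x_n-q\|$. By (13), each $G^k$ satisfies (14) with the same $K$. For $m\ge n$, it follows that

$$\|x_n-x_m\|^2-\|x_{n+k}-x_{m+k}\|^2\le2K(\|x_n-q\|^2-R^2).$$

The second term on the left tends to $0$ as $k\to\infty$. Hence $\{x_n\}$ is Cauchy. □

Inequality (14) can be checked along lines. Call a firmly nonexpansive $T$ *balanced* if there is $K>0$ such that

$$\langle E(y+h)-E(y),h\rangle\le K\langle E(y)-E(y-h),h\rangle\quad\text{for all }y,h.\tag{15}$$

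On $\mathbb R$, this is the quasisymmetry condition of Beurling and Ahlfors [17].

**Lemma 3.** *A firmly nonexpansive mapping is balanced if and only if it satisfies the three-point inequality.*

*Proof.* By (11), we may replace $D_T$ by $\rho$ in (14), with a change of constant.

Assume (15). After translations, we may suppose that $y=0$ and $E0=0$. Summing over signs cancels the mixed terms, so

$$\sum_{\sigma,\tau=\pm1}\rho(\sigma x,\tau z)=2\bigl[\rho(x,0)+\rho(-x,0)+\rho(z,0)+\rho(-z,0)\bigr].$$

All terms are nonnegative. Therefore $\rho(x,z)\le2(1+K)(\rho(x,0)+\rho(0,z))$.

Conversely, assume (14) for $\rho$ and fix an integer $N\ge2K$. The function $g(t)=\langle E(y+th)-E(y-h),h\rangle$ is nondecreasing, with $g(-1)=0$. For $t\ge0$, put $\alpha=g(t)-g(t-1)$ and $\beta=g(t+1/N)-g(t)$. The three points with parameters $t-1,t,t+1/N$ give

$$\beta\le(1+1/N)(\alpha+\beta)\le K\alpha+\beta/2.$$

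Since $\alpha\le g(t)$, we obtain $g(t+1/N)\le(1+2K)g(t)$. Thus $g(1)\le(1+2K)^Ng(0)$, which implies (15). □

For an $m$-tuple $w$, where $m\ge2$, define the arrays

$$d[w]=(\|w_i-w_j\|^2)_{i<j},\qquad D_G[w]=(D_G(w_i,w_j))_{i<j}.$$

Let $\mathcal E_m$ be the set of all arrays $d[w]$. Passing to the Gram matrix of $w_1-w_m,\dots,w_{m-1}-w_m$ identifies $\mathcal E_m$ linearly with the positive semidefinite cone [18]. Consequently, $\mathcal E_m$ is a closed convex cone, and the array of ones is an interior point. Taking the square root of the Gram matrix gives a realizing tuple that depends continuously on the array.

## 3. Main Theorems

In Lemma 4 and Theorems 5 and 6, $\mathscr H_1$ is infinite-dimensional, $T$ is firmly nonexpansive on $\mathscr H_2$, and $E=I-T$ is not constant.

Let $\mathscr S(T)$ be the closure, in the topology of pointwise norm convergence, of the finite products of operators (8). The parameters $A,b,\gamma$ may differ between factors. The members of $\mathscr S(T)$ are nonexpansive, so $\mathscr S(T)$ is closed under composition. Let $\mathcal K_m(T)$ be the closed convex cone generated by the arrays $D_T[y]$, $y\in\mathscr H_2^m$.

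**Lemma 4.** *The following hold:*

(a) $\mathcal E_m\subset\mathcal K_m(T)$;

(b) *if $w,w'\in\mathscr H_1^m$ and $d[w]=d[w']$, then for every $\varepsilon>0$ some $V\in\mathscr S(T)$ satisfies $\max_i\|Vw_i-w_i'\|<\varepsilon$.*

*Proof.* A Lipschitz curve in a Hilbert space is the integral of its almost everywhere derivative. Hence there are a point $y$ and a unit vector $h$ for which

$$v=\lim_{s\to0}\frac{E(y+sh)-E(y)}s$$

exists and is nonzero. With $c=\langle v,h\rangle$, we have $0<\|v\|^2\le c\le1$.

(a) For real numbers $t_i$,

$$s^{-2}D_T(y+st_ih,y+st_jh)\longrightarrow(2c-\|v\|^2)(t_i-t_j)^2.$$

Every member of $\mathcal E_m$ is a finite sum of arrays $((t_i-t_j)^2)$.

(b) Choose $b$ with $Eb\ne0$. Given $z\in\mathscr H_1$, take $Ax=-s\langle x,z\rangle Eb/\|Eb\|^2$ and $\gamma=1/s$ in (8). This is admissible for small $s>0$, and $Ux\to x+z$ as $s\downarrow0$. Thus all translations belong to $\mathscr S(T)$.

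For a unit vector $e$, now take $Ax=s\langle x,e\rangle h$, $b=y$, and $\gamma=s^{-2}$. Follow $U$ by the translation through $s^{-1}\langle Ey,h\rangle e$. The limit as $s\to0$ is $x\mapsto x-c\langle x,e\rangle e$, whose powers converge to $P_{e^\perp}$. Hence $P_{e^\perp}\in\mathscr S(T)$.

We finish with the familiar approximation of rotations by projections. For orthonormal $e,e'$, project successively onto the hyperplanes with normals

$$-\sin\frac{k\pi}{2N}\,e+\cos\frac{k\pi}{2N}\,e',\qquad k=1,\dots,N.$$

The product fixes $\{e,e'\}^\perp$ and sends $e$ to $\cos^N(\pi/(2N))e'$, which tends to $e'$. Any finite orthonormal system can therefore be carried arbitrarily close to any other of the same size, through a third system orthogonal to both. Together with translations, this proves (b). □

**Theorem 5.** *For a mapping $G:\mathscr H_1\to\mathscr H_1$, the following are equivalent:*

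(a) $G\in\mathscr S(T)$;

(b) *$D_G[x]\in\mathcal K_m(T)$ for all $m\ge2$ and $x\in\mathscr H_1^m$;*

(c) *every inequality $\sum_{i<j}c_{ij}D_T(y_i,y_j)\ge0$ that holds for all tuples in $\mathscr H_2$ also holds, with $D_G$ in place of $D_T$, for all tuples in $\mathscr H_1$.*

*Proof.* Statements (b) and (c) are equivalent by separation of closed convex cones. Each split operator satisfies (b), by (12) and Lemma 4(a). Property (b) passes to products by (13), and to limits because the cones are closed. Thus (a) implies (b).

For the converse, write $w\rightsquigarrow w'$ if members of $\mathscr S(T)$ carry the tuple $w$ arbitrarily close to $w'$. Nonexpansiveness makes this relation transitive and closed. By Lemma 4(b), it depends only on $d[w]$ and $d[w']$. Since realizations can be chosen continuously, it defines a closed transitive relation on $\mathcal E_m$. It suffices to prove that

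$$d,d'\in\mathcal E_m,\quad d-d'\in\mathcal K_m(T)\quad\Longrightarrow\quad d\rightsquigarrow d'.\tag{16}$$

We first show that, for $y\in\mathscr H_2^m$ and $s>0$,

$$d-s^2d[y]\in\mathcal E_m\quad\Longrightarrow\quad d\rightsquigarrow d-s^2D_T[y].\tag{17}$$

Let $Y$ be the span of all $y_i$ and $Ty_i$, and let $J:Y\to\mathscr H_1$ be a linear isometry. Realize $d-s^2d[y]$ by points $z_i\in(JY)^\perp$. The points $w_i=sJy_i+z_i$ then realize $d$. With $A=s^{-1}J^*$, $b=0$, and $\gamma=s^2$, we get $Uw_i=sJTy_i+z_i$. This proves (17).

In proving (16), we may add a small positive multiple of the array of ones to both $d$ and $d'$, and then perturb $d'$. By closedness, we may thus assume that both arrays are interior to $\mathcal E_m$ and that

$$d-d'=\sum_{l=1}^Lc_lD_T[y^l],\qquad c_l>0.$$

Starting from $d$, subtract $(c_l/N)D_T[y^l]$ for $l=1,\dots,L$, and repeat this cycle $N$ times. Every intermediate array is within $O(1/N)$ of the segment $[d,d']$. This remains true after a further subtraction of $(c_l/N)d[y^l]$. The segment is a compact subset of the interior of $\mathcal E_m$. For large $N$, (17) therefore applies at every step, and (16) follows. □

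**Theorem 6.** *Exactly one of the following holds:*

(a) *$T$ is balanced, and every asymptotically regular member of $\mathscr S(T)$ with a fixed point has strongly convergent orbits;*

(b) *$T$ is not balanced, and $\mathscr S(T)$ consists of all nonexpansive self-mappings of $\mathscr H_1$.*

*In case (a), $\mathscr S(T)$ does not contain all nonexpansive mappings.*

*Proof.* If $T$ is balanced, every member of $\mathscr S(T)$ satisfies (14), by Lemma 3 and Theorem 5. Lemma 2 gives (a). The product of projections in [4], extended by the identity from a copy of $\ell_2$ to $\mathscr H_1$, then lies outside $\mathscr S(T)$.

If $T$ is not balanced, Lemma 3 gives triples with

$$D_T(x^k,z^k)>k\bigl(D_T(x^k,y^k)+D_T(y^k,z^k)\bigr).$$

Form an $m$-tuple with $x^k$ in position $i$, $z^k$ in position $j$, and $y^k$ elsewhere. Its defect array, divided by $D_T(x^k,z^k)$, tends to the array with entry $1$ at $(i,j)$ and $0$ elsewhere. Thus $\mathcal K_m(T)$ contains every nonnegative array, and Theorem 5 gives (b). □

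From now on, $\mathscr H_1$ is arbitrary and $I-T$ may be constant.

**Corollary 7.** *If $S$ and $T$ are balanced, $\gamma$ is admissible, and $\Omega\ne\varnothing$, then (2) converges strongly to $P_\Omega x_1$.*

*Proof.* Squared Hilbert distances satisfy the inequality in (14) with $K=2$. Hence $SU$ satisfies (14), by Lemma 3, (12), and (13). By (15), if $y$ and $y-h$ are fixed points of a balanced mapping, so is $y+h$. The convex sets $\mathrm{Fix}(S)$ and $\mathrm{Fix}(T)$ are therefore affine, and so is $\Omega$. Apply Lemmas 1 and 2. □

A balanced mapping that fixes $0$ has bounded $\lambda_T$. For proximal mappings, much more asymmetry is harmless. We place a solution at the origin; any other solution can be moved there by translation.

**Theorem 8.** *Let $S$ and $T$ be proximal mappings that fix $0$, and put $\lambda=\max\{\lambda_S,\lambda_T\}$. If $\sum_k\lambda(k)^{-2}=\infty$, then (2) converges strongly for every bounded $A$, every admissible $\gamma$, and every $x_1$.*

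*Proof.* By Lemma 1, $x_n$ converges weakly to some $x^*$, and $\|x_n\|$ decreases to some $R$. It is enough to show that $R\le\|x^*\|$.

Write $S=(I+\partial\psi)^{-1}$ with $\psi(0)=0$. Put $f=\gamma\varphi_T\circ A$, $F=f+\psi$, and

$$g_n=\nabla f(x_n),\qquad y_n=x_n-g_n,\qquad g_n'=y_n-x_{n+1}.$$

Then $g_n'=\nabla\varphi_S(y_n)\in\partial\psi(x_{n+1})$. Both $\nabla f$ and $\nabla\varphi_S$ are firmly nonexpansive and vanish at $0$. Hence

$$0\le\ell_n:=\langle g_n,x_n\rangle+\langle g_n',y_n\rangle\le\|x_n\|^2-\|x_{n+1}\|^2,$$

so $\sum\ell_n<\infty$. Convexity gives

$$f(x_n)\le\langle g_n,x_n\rangle,\qquad\psi(x_{n+1})\le\langle g_n',x_{n+1}\rangle\le\langle g_n',y_n\rangle.$$

Thus $\sum_{n\ge2}F(x_n)<\infty$. Adding the descent inequality for $f$ to the subgradient inequality for $\psi$ yields

$$F(x_n)-F(x_{n+1})\ge\tfrac12\|x_{n+1}-x_n\|^2\qquad(n\ge2).$$

The sequence $\{F(x_n)\}_{n\ge2}$ is nonincreasing and summable. Summation by parts now gives

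$$nF(x_n)\to0,\qquad\sum_nn\|x_{n+1}-x_n\|^2<\infty.\tag{18}$$

Since $\lambda$ is nondecreasing, the hypothesis implies that it is finite and that $\sum_k\lambda(2k)^{-2}=\infty$. Define

$$k_1=1,\qquad l_j=\lambda(2k_j),\qquad k_{j+1}=k_j+l_j,\qquad n_j=2^{k_j}.$$

We have $1/l_j\ge\sum_{k_j\le k<k_{j+1}}\lambda(2k)^{-2}$, so $\sum_j1/l_j=\infty$. Also $\sum_{n_j\le n<n_{j+1}}1/n\le l_j$. By the Cauchy–Schwarz inequality,

$$\frac{\|x_{n_{j+1}}-x_{n_j}\|^2}{l_j}\le\sum_{n_j\le n<n_{j+1}}n\|x_{n+1}-x_n\|^2.$$

The right side is summable in $j$. Consequently,

$$\liminf_{j\to\infty}\|x_{n_{j+1}}-x_{n_j}\|=0.\tag{19}$$

For any $z$, convexity and nonnegativity of $f$ and $\varphi_S$ give

$$\langle x_{n+1}-x_n,z\rangle=\langle g_n,-z\rangle+\langle g_n',-z\rangle\le f(-z)+\varphi_S(-z)+\ell_n.\tag{20}$$

Using (6) with $k=2k_j$, together with (10) and $\gamma\|A\|^2\le1$, we obtain

$$f(-z)+\varphi_S(-z)\le\frac{n_{j+1}}{n_j}F(z)+\frac{2\|z\|^2}{n_j^2}.$$

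Take $z=x_{n_{j+1}}$ and sum (20) over $N\le n<n_j$. This gives

$$\langle x_{n_j}-x_N,x_{n_{j+1}}\rangle\le n_{j+1}F(x_{n_{j+1}})+\frac{2\|x_1\|^2}{n_j}+\sum_{n\ge N}\ell_n.$$

Let $j\to\infty$ along a subsequence provided by (19). By (18),

$$R^2-\langle x_N,x^*\rangle\le\sum_{n\ge N}\ell_n.$$

Letting $N\to\infty$ proves $R^2\le\|x^*\|^2$. □

We turn to the converse. The use of successive coordinate planes comes from the examples of Baillon [5] and Hundal [4]. Here the nonlinear mapping is prescribed and only $A$ may be chosen. We bound the total loss of norm through a gradient inequality, so the orbit need not be tracked.

**Theorem 9.** *Let $T_0$ be firmly nonexpansive and of moderate growth, with $T_00=0$. Suppose that $\sum_k\lambda_{T_0}(k)^{-2}<\infty$, and put $T=\widehat T_0$ and $S=I$. There is a Hilbert–Schmidt operator $A:\ell_2\to L^2((0,\infty);\mathscr H_0)$ such that $\Omega=\{0\}$ and, for every admissible $\gamma$, the sequence (2) with $x_1=e_2$ satisfies $\|x_n\|^2\ge1/2$ for all $n$.*

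*Proof.* Write $\varphi=\varphi_{T_0}$ and take $p$ from (5). Put

$$B=2+\sum_{i\ge1}2^{-i}(10i)^p.$$

Choose an integer $r$ with $2^r\ge4B$, and let $M=16+10r$.

*Step 1: blocks of indices.* The sequence $\mu(m)=\lambda_{T_0}(\lfloor m/2\rfloor)$, $m\ge2$, is nondecreasing, and $\sum\mu(m)^{-2}<\infty$. Choose an integer $L_1\ge\max\{3,2p,r\}$ such that $L^p\le2^L$ for all $L\ge L_1$. Then choose $m_1\ge L_1$ with $\mu(m_1)>4L_1$. Define

$$m_{j+1}=m_j+L_j,\qquad L_{j+1}=\begin{cases}2L_j,&\mu(m_{j+1})>8L_j,\\ L_j,&\text{otherwise}.\end{cases}$$

Let $N_j=\{m_j,\dots,m_{j+1}-1\}$. By induction, $L_j\le m_j$ and $\mu(m_j)>4L_j$.

Whenever $L_{j+1}=L_j$, we have $\mu(m)\le8L_j$ on $N_j$, and so $1/L_{j+1}\le64\sum_{m\in N_j}\mu(m)^{-2}$. The remaining terms of $\sum1/L_j$ sum to at most $2/L_1$. Taking first $L_1$ and then $m_1$ large, we arrange that

$$\sum_j\frac1{L_j}\le\frac1{16pM^2}.\tag{21}$$

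Since $\mu(m_j)>4L_j$, definition (6) supplies $h_j$ with

$$\varphi(h_j)>2^{4L_j}\varphi(-h_j)+2^{-m_j/2}\|h_j\|^2.\tag{22}$$

Put $\phi_j(t)=\varphi(th_j)/\varphi(h_j)$. By (4), its derivative is $\langle(I-T_0)(th_j),h_j\rangle/\varphi(h_j)$. Thus $\phi_j$ is convex and nonnegative, with $\phi_j(0)=0$ and $\phi_j(1)=1$. Convexity, (5), and (22) give

$$\begin{aligned}
&\phi_j(t)\ge t^p&&(0\le t\le1),\\
&t\le\phi_j(t)\le t^p&&(t\ge1),\\
&\phi_j(t)\le L_j^p2^{-4L_j}\le2^{-3L_j}&&(-L_j\le t\le0),\\
&t\phi_j'(t)\le p\phi_j(t)&&(t\in\mathbb R).
\end{aligned}\tag{23}$$

*Step 2: the operator.* For $m\in N_j$, set

$$\theta_m=\frac{\pi(m-m_j)}{L_j-1},\qquad v_m=-\cos\theta_m\,e_j-\sin\theta_m\,e_{j+1}.$$

Both $e_j$ and $-e_j$ occur among these vectors. Choose disjoint intervals $I_m\subset(0,\infty)$ of lengths $2^{-m}/\varphi(h_j)$, and define

$$Ax=\sum_j\sum_{m\in N_j}L_j\langle v_m,x\rangle\,\mathbf 1_{I_m}h_j.$$

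By (22) and $L_j\le m_j$, the squared Hilbert–Schmidt norm of $A$ is at most $\sum_mm^22^{-m/2}<\infty$. The convex function

$$f(x)=\sum_j\sum_{m\in N_j}2^{-m}\phi_j(L_j\langle v_m,x\rangle)\tag{24}$$

has gradient $A^*(I-T)A$, which is $\|A\|^2$-Lipschitz. Hence (2) becomes $x_{n+1}=x_n-\gamma\nabla f(x_n)$.

If $x\in\Omega$, then $x$ minimizes $f$, so $f(x)=0$. By (23), $\langle v_m,x\rangle\le0$ for all $m$, which forces $x=0$. Therefore $\Omega=\{0\}$.

*Step 3: a family of cones.* For $0\le\theta\le\pi$, let

$$W_\theta=\{s(\cos\alpha,\sin\alpha):s\ge0,\ \theta-\pi/2\le\alpha\le\pi/2\}.$$

For $m\in N_j$, define the closed convex cone

$$C_m=\{(\zeta_i)\in\ell_2:\zeta_i=0\text{ for }i<j,\ (\zeta_j,\zeta_{j+1})\in W_{\theta_m}\}.$$

The last cone of one block equals the first cone of the next. The cones decrease, and $\langle v_m,z\rangle\le0$ on $C_m$. Within $N_j$, a point of one cone can be moved into the next by a rotation through at most $\pi/(L_j-1)\le5/L_j$. It follows that

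$$\operatorname{dist}(z,C_k)\le\frac{5(k-m)}{L_j}\qquad(m\in N_j,\ k\ge m,\ z\in C_m,\ \|z\|\le1).\tag{25}$$

*Step 4: comparison with the sublevel sets.* We claim that, for $m\in N_j$ and $x,z$ in the closed unit ball,

$$f(x)\le2^{-m}\quad\Longrightarrow\quad\operatorname{dist}(x,C_m)\le8/L_j,\tag{26}$$

$$z\in C_m\quad\Longrightarrow\quad f(z)\le B2^{-m}.\tag{27}$$

Let $x=(\xi_i)$ satisfy $f(x)\le2^{-m}$. For $k\in N_l$ with $k\le m$, (23) and (24) give

$$\langle v_k,x\rangle\le2^{(k-m)/p}/L_l.\tag{28}$$

If $l<j$, then $m-k\ge2p(j-1-l)$ and $L_l\ge2^{l-j}L_j$. Applying (28) to $\pm e_l$ yields $|\xi_l|\le4\cdot2^{l-j}/L_j$. Thus $\sum_{l<j}|\xi_l|\le4/L_j$.

The unit vectors in the polar cone of $W_\theta$ are $-(\cos\beta,\sin\beta)$, $0\le\beta\le\theta$. Therefore

$$\operatorname{dist}((\xi_j,\xi_{j+1}),W_{\theta_m})=\max_{0\le\beta\le\theta_m}(-\xi_j\cos\beta-\xi_{j+1}\sin\beta)_+.$$

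Each such $\beta$ is within $\pi/(2(L_j-1))\le3/L_j$ of some $\theta_k$ with $m_j\le k\le m$. By (28), this distance is at most $4/L_j$. This proves (26).

Now let $z\in C_m$, and consider first an index $k\in N_l$ with $\langle v_k,z\rangle>0$. Necessarily $k>m$. If $l\le j+1$, then (25) gives

$$L_l\langle v_k,z\rangle\le L_l\operatorname{dist}(z,C_k)\le10(k-m).$$

If $l\ge j+2$, then $L_l\langle v_k,z\rangle\le L_l\le2L_{l-1}\le2(k-m)$. By (23), all these terms contribute at most $(B-2)2^{-m}$ to $f(z)$.

Indices with $\langle v_k,z\rangle<0$ occur only in blocks $N_l$ with $l\ge j-1$. Such a block contributes, through these indices, at most

$$2^{1-m_l}2^{-3L_l}\le2^{1-m_{l+2}}.$$

Their total contribution is at most $2^{2-m_{j+1}}\le2^{1-m}$. This proves (27).

*Step 5: the loss of norm.* Since $e_2\in C_{m_2}$ and $L_1\ge r$, (27) gives $f(x_1)\le2^{-m_1}$. Moreover, $\|x_n\|\le1$ and

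$$f(x_n)-f(x_{n+1})\ge\frac\gamma2\|\nabla f(x_n)\|^2.\tag{29}$$

Hence every $n$ with $f(x_n)>0$ belongs to one of the sets

$$J_m=\{n:2^{-m-1}<f(x_n)\le2^{-m}\},\qquad m\ge m_1.$$

Let $n\in J_m$ and $m\in N_j$, and put $z=P_{C_{m+r}}x_n$. Projection onto a closed convex cone does not increase the norm. Thus (25)–(27) give

$$\|x_n-z\|\le\frac{8+5r}{L_j},\qquad f(z)\le2^{-m-2}\le\frac{f(x_n)}2.$$

By convexity, $f(x_n)/2\le\langle\nabla f(x_n),x_n-z\rangle$. Therefore $\|\nabla f(x_n)\|\ge L_jf(x_n)/M$. Substitution in (29) yields

$$\gamma f(x_n)\le\frac{4M^2\,2^m}{L_j^2}\bigl(f(x_n)-f(x_{n+1})\bigr).$$

The differences on the right sum to at most $2^{-m}$ over $J_m$. Since $N_j$ has $L_j$ elements, (21) gives

$$\sum_n\gamma f(x_n)\le4M^2\sum_j\frac1{L_j}\le\frac1{4p}.$$

Finally, the last inequality of (23) implies

$$\|x_n\|^2-\|x_{n+1}\|^2\le2\gamma\langle\nabla f(x_n),x_n\rangle\le2p\gamma f(x_n).$$

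Summing proves $\|x_n\|^2\ge1/2$. □

Step 5 applies unchanged to variable admissible steps $\gamma_n$. When $S=I$ and $a_n=0$, the averaging in (3) only replaces $\gamma$ by $(1-b_n)\gamma$. Averaging without the anchor therefore cannot restore strong convergence in this example.

**Corollary 10.** *Let $T_0$ be a proximal mapping of moderate growth with $T_00=0$, and let $T=\widehat T_0$. The following are equivalent:*

(a) $\sum_k\lambda_{T_0}(k)^{-2}=\infty$;

(b) *for every $\mathscr H_1$, every projection $S$ onto a closed subspace, every bounded $A$, every admissible $\gamma$, and every $x_1$, the sequence (2) converges strongly to $P_\Omega x_1$;*

(c) *for $\mathscr H_1=\ell_2$, $S=I$, and every Hilbert–Schmidt $A$, there is an admissible $\gamma$ for which all sequences (2) converge strongly.*

*Proof.* Assume (a). A projection onto a closed subspace has $\lambda_S=1$, so Theorem 8 gives strong convergence. The closed convex set $\mathrm{Fix}(T)=\{\varphi_T=0\}$ is a cone by (5). It is symmetric by (6), since every $\lambda_T(k)$ is finite. Thus $\Omega$ is a subspace, and Lemma 1 identifies the limit. Clearly (b) implies (c). Theorem 9 shows that (c) implies (a). □

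**Corollary 11.** *In Corollary 10, suppose also that $\mathscr H_0=\mathbb R^d$ and that $\varphi=\varphi_{T_0}$ is semialgebraic. Then (a)–(c) hold if and only if there is $K$ such that $\varphi(-h)\le K\varphi(h)$ for all $h$.*

*Proof.* The function

$$\kappa(s)=\inf\{K\ge1:\varphi(-h)\le K\varphi(h)+\|h\|^2/s\text{ for all }h\},\qquad s>0,$$

is nondecreasing, and it is semialgebraic where finite. By the power-law asymptotics of semialgebraic functions [19], it is bounded, eventually infinite, or eventually at least $s^a$ for some $a>0$. The series (7) diverges exactly in the first case. Letting $s\to\infty$ shows that this case is equivalent to the stated inequality. □

## 4. Examples

The three examples below are analytic, since weak and strong convergence coincide in any finite-dimensional computation.

*Example 12.* Let $Q_0$ be a closed convex cone and $T_0=P_{Q_0}$. Then $\varphi_{T_0}=\frac12\operatorname{dist}(\cdot,Q_0)^2$ satisfies (5) with $p=2$. If $h\in Q_0$ and $-h\notin Q_0$, then $\lambda_{T_0}(k)=\infty$ for large $k$. Hence the conditions of Corollary 10 hold exactly when $Q_0$ is a subspace. In particular, the CQ algorithm can fail to converge in norm for the linear inequality $Ax\ge0$ in $L^2(0,\infty)$, with $A$ Hilbert–Schmidt and no constraint on $x$.

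*Example 13.* This example locates the threshold. For $0<\beta\le1$ and small $\delta>0$, let

$$\varphi(t)=\begin{cases}t^4,&0\le t\le\delta,\\ t^4\exp\bigl(-(\ln(1/|t|))^\beta\bigr),&-\delta\le t<0.\end{cases}$$

If $\delta$ is small enough, then $0\le\varphi''\le1$ on this interval. Extend $\varphi$ to a $C^1$ function with $\varphi''=1$ outside it. Then $T_0=I-\varphi'$ is proximal and has $0$ as its only fixed point. It has moderate growth because $t\varphi'(t)/\varphi(t)$ is bounded.

For large $k$, inequality (6) is automatic when $|h|\le2^{-k/2}$. For all other $h$, the ratio $\varphi(-h)/\varphi(h)$ is at most $\exp(O(k^\beta))$. Taking $h=-2^{(1-k)/2}$ in (6) forces

$$2^l\ge\tfrac12\exp\bigl((\ln(1/|h|))^\beta\bigr).$$

Thus $\lambda_{T_0}(k)$ has order $k^\beta$. By Corollary 10, algorithm (2) with $S=I$ and $T=\widehat T_0$ converges strongly for every $A$ if and only if

$$\beta\le\tfrac12.$$

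The ratio $\varphi(t)/\varphi(-t)$ is unbounded for every $\beta>0$, so the convergent cases lie beyond bounded asymmetry. The value $\beta=1$ shows that a strictly convex potential equal to $t^4$ and $|t|^5$ on the two sides of $0$ already permits failure.

*Example 14.* Let $T=I-E$ on $\mathbb R$, and let $\mathscr H_1$ be infinite-dimensional. If $E(t)=\max\{t,\eta t\}$ with $0<\eta<1$, then (15) holds with $K=1/\eta$. This nonlinear mapping falls under Theorem 6(a). For $\eta=0$, it falls under Theorem 6(b).

For $E=\tanh$, taking $y=-h$ and letting $h\to\infty$ shows that (15) fails. Products of its split operators therefore approximate every nonexpansive mapping. Nevertheless, $\lambda_T=1$, so Theorem 8 gives strong convergence of (2) for $\widehat T$ and $S=I$. The dichotomy of Theorem 6, in which $A$ and $b$ vary between factors, and the test (7), in which one $A$ is iterated, are thus different criteria.

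## References

[1] Y. Censor and A. Segal, "The split common fixed point problem for directed operators," *Journal of Convex Analysis*, vol. 16, pp. 587–600, 2009.

[2] A. Moudafi, "The split common fixed-point problem for demicontractive mappings," *Inverse Problems*, vol. 26, Article ID 055007, 2010.

[3] C. Byrne, "Iterative oblique projection onto convex sets and the split feasibility problem," *Inverse Problems*, vol. 18, pp. 441–453, 2002.

[4] H. S. Hundal, "An alternating projection that does not converge in norm," *Nonlinear Analysis*, vol. 57, pp. 35–61, 2004.

[5] J.-B. Baillon, "Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$," *Journal of Functional Analysis*, vol. 28, pp. 369–376, 1978.

[6] O. Güler, "On the convergence of the proximal point algorithm for convex minimization," *SIAM Journal on Control and Optimization*, vol. 29, pp. 403–419, 1991.

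[7] C.-C. Hong and Y.-Y. Huang, "A strong convergence algorithm for the two-operator split common fixed point problem in Hilbert spaces," *Abstract and Applied Analysis*, vol. 2014, Article ID 350479, 2014.

[8] R. E. Bruck, "Asymptotic convergence of nonlinear contraction semigroups in Hilbert space," *Journal of Functional Analysis*, vol. 18, pp. 15–26, 1975.

[9] J.-B. Baillon, R. E. Bruck, and S. Reich, "On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces," *Houston Journal of Mathematics*, vol. 4, pp. 1–9, 1978.

[10] H. Brézis and F. E. Browder, "Nonlinear ergodic theorems," *Bulletin of the American Mathematical Society*, vol. 82, pp. 959–961, 1976.

[11] H. Okochi, "A note on asymptotic strong convergence of nonlinear contraction semigroups," *Proceedings of the Japan Academy, Series A*, vol. 56, pp. 83–84, 1980.

[12] A. Cegielski, "Landweber-type operator and its properties," arXiv:1411.1904, 2014.

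[13] D. Murari, T. Furuya, and C.-B. Schönlieb, "Approximation theory for 1-Lipschitz ResNets," arXiv:2505.12003, 2025.

[14] A. Goujon, "Universality of certifiably 1-Lipschitz ReLU networks," arXiv:2611.37762, 2026.

[15] D. Murari, T. Furuya, and C.-B. Schönlieb, "Universal approximation by 1-Lipschitz networks: the vector-valued case," arXiv:2612.03560, 2026.

[16] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, 2017.

[17] A. Beurling and L. Ahlfors, "The boundary correspondence under quasiconformal mappings," *Acta Mathematica*, vol. 96, pp. 125–142, 1956.

[18] I. J. Schoenberg, "Metric spaces and positive definite functions," *Transactions of the American Mathematical Society*, vol. 44, pp. 522–536, 1938.

[19] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Mathematical Journal*, vol. 84, pp. 497–540, 1996.
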